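# Asymptotically most powerful p-values for a threshold in dose-response settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function stays at a baseline up to an unknown threshold and exceeds it afterwards, and $m$ responses are observed at each of $n$ doses. Threshold estimates have been built from p-values for the hypothesis that a dose $x$ is still at baseline. We ask how powerful such a p-value can be. The upper limit is the power of the Neyman–Pearson test against the true regression function. For normal errors, we construct a p-value that is exactly uniform under the null hypothesis and whose power comes within any prescribed margin of this limit, asymptotically and uniformly in $x$. It tests with the doses below $x$ and learns its weights from the doses above $x$. It adapts to every cusp of order $k\ge 1/2$, including infinitely flat ones, and to the allocation between $m$ and $n$. The margin can be sent to zero under a mild remainder condition, but not in general. When $m=O(n^{2k})$, the limit cannot be approached if $k<1/2$ or if the higher doses are ignored. Inversion gives confidence sets with exact coverage and identifies the smallest possible expected excess length, including its constant.

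**Keywords:** *Baseline value, change point, power envelope, regular variation, uniformly most accurate confidence set.*

## 1 Introduction

Consider the regression model

$$Y=\mu(X)+\epsilon, \tag{1}$$

where, for a baseline $\tau$ and a threshold $d_0\in(0,1)$,

$$\mu(x)=\tau \ \text{ for } 0\le x\le d_0,\qquad \mu(x)>\tau\ \text{ for } d_0<x\le 1. \tag{2}$$

In a dose-response study, $d_0$ is the minimum effective dose, and a budget of $N=mn$ observations is spent on $m$ replicates at each of $n$ doses.

Mallik et al. (2011) compute a p-value for $H_x:\mu(x)=\tau$ from the replicates at each dose $x$, and estimate $d_0$ by fitting a stump to these p-values. Mallik et al. (2013), our starting point, find the limit law of this estimate when $\mu-\tau$ behaves like $(x-d_0)^k$ for a known integer $k$. The rate is $N^{-1/(2k+1)}$ if $m\asymp n^{2k}$, and slower otherwise. They also give an asymptotically conservative upper confidence bound that does not require $k$.

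In both papers the p-values are taken as given. We ask whether there is a *best* p-value for $H_x$. By (2), $H_x$ says that all doses up to $x$ are at baseline. Someone who knew $\mu$ would therefore pool those doses, with weights proportional to $\mu-\tau$. For normal errors, the power of this oracle test is an envelope that no valid test can exceed. The oracle's weights depend on the shape of the cusp and on $d_0$ itself, so one would expect the envelope to be out of reach.

We show that a single test comes arbitrarily close to it, for all $x$ and all orders $k\in[1/2,\infty]$ (Theorem 1). It reaches the envelope if the cusp is a power up to a remainder of higher polynomial order (Corollary 1). The explanation lies in the doses *above* $x$. The null hypothesis says nothing about their means, so they can be used freely to choose the weights. Under the alternative they also reveal the right weights. Measured in units of the distance at which the cusp becomes detectable, the doses up to distance $A$ carry information of order $\int_1^A s^{2k-2}ds$ about its location, and this diverges exactly when $k\ge1/2$. Theorem 2 shows that both the bound on $k$ and the use of the higher doses are necessary. Theorem 3 gives the sharp constant for the excess length of one-sided confidence sets, at each individual $\mu$.

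Contrast tests for the minimum effective dose are classical (Tamhane et al., 1996), as are contrasts matched to a list of candidate curves (Bretz et al., 2005). Work on gradual changes has concentrated on point estimation, in parametric models (Döring and Jensen, 2015) and nonparametric ones (Vogt and Dette, 2015; Hušková et al., 2026). For abrupt changes, Hore and Ramdas (2026a,b) give finite-sample confidence sets, identify the oracle's scores, and show that these scores yield the optimal rate.

The closest testing result we know is that of Armstrong (2015). He shows that one-sided testing at a point, minimax over a range of Hölder classes, must lose a power of $\log\log N$ in rate. For omnibus goodness-of-fit tests, Janssen (2000) shows that power at a fixed level is far from the envelope in most directions, while Inglot and Ledwina (1996) obtain full efficiency when the level tends to zero. We keep the level fixed and lose neither a logarithm nor a constant. This does not conflict with those lower bounds, whose alternatives cannot be learned from neighboring data. The exponent $1/2$ is familiar as the boundary between regular and singular location problems (Ibragimov and Has'minskii, 1981). To our knowledge, its role in the existence of most powerful tests is new.

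Section 2 defines the envelope, the p-value and the assumptions. Section 3 states the results on power, and Section 4 treats confidence sets and unknown nuisance parameters. Proofs are in the Appendix.

## 2 Problem formulation

Let $X_1<\dots<X_n$ be the order statistics of a sample from a density $f$ on $[0,1]$. We observe

$$Y_{ij}=\mu(X_i)+\epsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le m.$$

The errors are i.i.d., independent of the doses, with mean $0$ and variance $\sigma^2\in(0,\infty)$. Until Section 4.2, $\sigma$ and $\tau$ are known and $\tau=0$. Put

$$\theta(y)=\sqrt m\,\mu(y)/\sigma,\qquad Z_i=\sqrt m\,\bar Y_i/\sigma=\theta(X_i)+\zeta_i .$$

We identify a function $g$ with the vector $(g(X_i))_{i\le n}$. Given $x$, let $I=\#\{i:X_i\le x\}$. For a vector $u$, let $u^-$ be $u$ with its coordinates $i>I$ set to zero. Finally, with the Euclidean norm,

$$\Lambda(x)=\|\theta^-\|=\Big(\frac m{\sigma^2}\sum_{X_i\le x}\mu(X_i)^2\Big)^{1/2}.$$

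Fix $\alpha\in(0,1/2]$ and let $z=\Phi^{-1}(1-\alpha)$. A jointly measurable family of tests $\varphi=(\varphi_x)$ is *valid* if, given the doses, $\varphi_x$ rejects with probability at most $\alpha$ whenever $\mu\ge0$ vanishes on $[0,x]$.

Suppose the errors are normal, and apply the Neyman–Pearson lemma to the pair $\mu 1_{(x,1]}$ and $\mu$. It shows that a valid test has conditional power at most $\Phi(\Lambda(x)-z)$. When $\Lambda(x)>0$, equality holds for the valid oracle test

$$\varphi_x^*=1\{\langle\theta^-,Z\rangle>z\Lambda(x)\}.$$

We measure a family of tests by its largest *shortfall* from this envelope,

$$D_n(\varphi,\mu)=\sup_{d_0<x\le1}E\big[\Phi(\Lambda(x)-z)-\varphi_x\big]. \tag{3}$$

The supremum includes the doses that approach $d_0$ at the critical rate, where the envelope is strictly between $\alpha$ and $1$.

### 2.1 The p-value

Let $G_\kappa(s)=(1+\kappa s)_+^{1/\kappa}$ for $\kappa>0$, and $G_0(s)=e^s$. Let $\mathcal G$ consist of the functions

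$$y\mapsto\gamma\,G_\kappa(\omega(y-y_0)),\qquad \gamma>0,\ \omega\ge0,\ y_0\in\mathbb R,\ \kappa\in[0,2].$$

These are the cusps $\xi(y-d)_+^k$ with $k\ge1/2$, the increasing exponentials, and the positive constants. Fix an enumeration of the members with rational parameters.

For integers $j\ge0$, define three blocks of $4^j$ indices:

$$A_j=\{i:4^j<i-I\le2\cdot4^j\},\quad B_j=\{i:2\cdot4^j<i-I\le3\cdot4^j\},\quad W_j=\{i:0\le I-i<4^j\}.$$

The blocks $A_j,B_j$ are used only if $I+3\cdot4^j\le n$, and $W_j$ only if $4^j\le I$. For a block $D$ of size $4^j$, write $u[D]=2^{-j}\sum_{i\in D}u_i$. The procedure has one tuning constant, the margin $\eta\in(0,1)$.

*Step 1 (scale).* Let $\hat\jmath=1+\max\{j:Z[A_j]\le1\}$, with $\hat\jmath=0$ if there is no such $j$.

*Step 2 (shape).* The *depth* of $g\in\mathcal G$ is the largest $L\ge0$ such that the blocks $B_{\hat\jmath},\dots,B_{\hat\jmath+L-1}$ are available and

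$$\Big|\sum_{j=\hat\jmath}^{\hat\jmath+l-1}\big(Z[B_j]-g[B_j]\big)\Big|\le\frac{3\,l^{2/3}}{\eta},\qquad 1\le l\le L. \tag{4}$$

Among the enumerated functions, let $\hat g$ be the first one of maximal depth.

*Step 3 (test).* Let $v=\hat g^-/\|\hat g^-\|$, with $v=0$ if $\hat g^-=0$. Define

$$w=v+\frac\eta3\sum_j\frac{2^{-j}1_{W_j}}{(1+|j-\hat\jmath|)^2},\qquad p(x)=1-\Phi\Big(\frac{\langle w,Z\rangle}{\|w\|}\Big),\qquad \varphi^\eta_x=1\{p(x)\le\alpha\}. \tag{5}$$

If $I=0$, let $p(x)$ be an independent uniform variable.

Step 2 adapts the idea of retaining the longest run of mutually compatible scales (Lepski, 1990; Goldenshluger and Nemirovski, 1997). The fitted curve is then extrapolated below $x$. The second term in $w$ guarantees power against strong signals even when this extrapolation is poor.

### 2.2 Basic assumptions

1. The density $f$ is continuous and positive on $[0,1]$, and $m=m_n\ge1$ grows at most polynomially in $n$.
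2. The function $\mu$ is measurable, and bounded away from $0$ on $[d_0+u,1]$ for each $u>0$.
3. The function $\mu$ has *order* $k\in(0,\infty]$ at $d_0$. For $k<\infty$, this means that $\mu(d_0+tu)/\mu(d_0+u)\to t^k$ as $u\downarrow0$, for each $t>0$. For $k=\infty$, it means that $\mu(d_0+)=0$, that $\mu$ is $C^2$ with $\mu'>0$ just to the right of $d_0$, and that $(\mu/\mu')'(x)\to0$ as $x\downarrow d_0$.

**Remark 1.** Assumption 3 covers the cusps of Mallik et al. (2013), as well as fractional powers and logarithmic factors. The case $k=\infty$ covers $\exp(-(x-d_0)^{-r})$ for $r>0$, which their Remark 3 sets aside. Monotonicity is not assumed, and $m=1$ is allowed.

## 3 Main results

### 3.1 Level and power

Let $\nu(x)=\langle w,\theta\rangle/\|w\|\ge0$, with $\nu(x)=0$ if $I=0$. The first result needs none of Assumptions 1–3.

**Proposition 1.** *Condition on the doses and on the responses at doses above $x$. For normal errors, $\Phi^{-1}(1-p(x))$ has law $N(\nu(x),1)$. In particular, $p(x)$ is exactly uniform under $H_x$, and $\varphi^\eta$ is valid. For other errors, the conditional rejection probability differs from $\Phi(\nu(x)-z)$ by at most a number that depends only on $m$ and the error law, and tends to $0$ as $m\to\infty$.*

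**Theorem 1.** *Let Assumptions 1–3 hold with $k\in[1/2,\infty]$. Suppose that the errors are normal or that $m\to\infty$. Then*

$$\limsup_{n\to\infty}D_n(\varphi^\eta,\mu)\le(2+z)\,\eta .$$

The margin does not depend on $\mu$, $k$, $f$ or the allocation. For non-normal errors the theorem compares $p(x)$ with the best oracle *linear* test, which need not be most powerful.

**Corollary 1.** *Let Assumption 1 hold, with normal errors. There is a sequence $\eta_n\downarrow0$, not depending on $\mu$, such that $D_n(\varphi^{\eta_n},\mu)\to0$ for every $\mu$ that satisfies Assumption 2 and*

$$\mu(d_0+u)=\xi u^k\{1+O(u^r)\}\quad(u\downarrow0)\qquad\text{for some }\xi>0,\ k\ge1/2,\ r>0. \tag{6}$$

Thus an exact test that is asymptotically uniformly most powerful exists over the nonparametric class (6). The proofs are in Sections A.1–A.3.

### 3.2 When the envelope cannot be reached

**Theorem 2.** *Let Assumption 1 hold, with normal errors, $0<k<\infty$ and $m=O(n^{2k})$. Put $\mu_d(x)=(x-d)_+^k$. There is a $\delta_0>0$ such that every sequence of valid families $\varphi$ has the following properties.*

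*(i) If $k<1/2$, then $\limsup_nD_n(\varphi,\mu_d)\ge\delta_0$ for Lebesgue-almost every $d\in(0,1)$.*

*(ii) The same holds for any $k$ if each $\varphi_x$ ignores the responses at doses above $x$.*

*(iii) If $\varphi_x=1\{U<x\}$ for an upper confidence bound $U$, then $\liminf_nD_n(\varphi,\mu_d)\ge\delta_0$ for every $d\in(0,1)$.*

*(iv) Let $k=1$. There is a continuous $\mu$ satisfying (2), with a continuous derivative between $1$ and $2$ on $[d_0,1]$, for which $D_n(\varphi,\mu)\not\to0$.*

The proof is in Section A.4. Parts (i)–(iii) apply even to tests that know the shape of $\mu$ exactly. Part (ii) covers the dose-by-dose p-values of Mallik et al. (2011) with known $\sigma$, and every contrast or multiscale test built from the doses up to $x$. Part (iv) shows that the margin in Theorem 1 cannot be removed under a cusp assumption alone. Brown et al. (1997) study a related dependence of fixed-parameter asymptotics on the function class.

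## 4 Construction of confidence sets

### 4.1 Expected excess length

For normal errors, $\mathcal C=\{x:p(x)>\alpha\}$ contains each point of $[0,d_0]$, and in particular $d_0$, with probability exactly $1-\alpha$. This holds for all $m$, $n$ and $\mu$. Theorem 1 says that, up to the margin, $\mathcal C$ is asymptotically uniformly most accurate among such one-sided sets.

Following Pratt (1961), define the expected excess length

$$\mathcal L_n(\varphi)=E\int_{d_0}^1(1-\varphi_x)\,dx .$$

For $\varphi^\eta$, this is the expected measure of $\mathcal C\cap(d_0,1]$. Let $Z_0$ be standard normal, and let $S_1,S_2,\dots$ be the arrival times of a Poisson process of rate $f(d_0)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with normal errors. Suppose that $\mu(d_0+u)\sim\xi u^k$ with $\xi>0$ and $1/2\le k<\infty$, and that $m\sim m_0n^\beta$ with $m_0>0$ and $\beta\ge0$. Put*

$$\mathcal L_n^*=\begin{cases}
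\displaystyle E\big[(z+Z_0)_+^{2/(2k+1)}\big]\Big(\frac{(2k+1)\sigma^2}{\xi^2f(d_0)N}\Big)^{1/(2k+1)},&\beta<2k,\\[2ex]
\displaystyle\frac1n\int_0^\infty E\,\Phi\Big(z-\frac{\sqrt{m_0}\,\xi}{\sigma}\Big(\sum_{S_j\le t}S_j^{2k}\Big)^{1/2}\Big)dt,&\beta=2k,\\[2ex]
\displaystyle\frac{1-\alpha}{nf(d_0)},&\beta>2k.
\end{cases}$$

*Then $\liminf_n\mathcal L_n(\varphi)/\mathcal L_n^*\ge1$ for every sequence of valid families, and*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathcal L_n(\varphi^\eta)/\mathcal L_n^*=1 .$$

The proof is in Section A.5. For $0<\beta<2k$, Proposition 2 of Mallik et al. (2013) shows that their upper bound exceeds $d_0$ by a quantity of order $N^{-\beta/\{2k(1+\beta)\}}$. This is polynomially larger than $\mathcal L_n^*$, which depends on the allocation only through $N$ throughout that range.

**Remark 2.** The set $\mathcal C$ need not be an interval, and Theorem 2(iii) shows that no interval $[0,U]$ can replace it when $m=O(n^{2k})$. Its supremum is a valid upper confidence bound, whose size we do not study. The numerical constants in Section 2.1 were chosen to simplify the proofs, and we make no claim about power at small sample sizes.

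### 4.2 The case of unknown $\tau$ and $\sigma$

Suppose $d_0$ is known to exceed some $d_*>0$. Let $\tilde\tau,\tilde\sigma$ be the sample mean and standard deviation of the responses at doses in $[0,d_*/2]$. Let $\hat\tau,\hat\sigma$ be the same statistics for the $n_1$ doses in $(d_*/2,d_*]$.

Compute $w$ from the doses above $d_*$, using $\sqrt m(\bar Y_i-\tilde\tau)/\tilde\sigma$ in place of $Z_i$. Reject $H_x$ when

$$T=\frac{\sqrt m\sum_iw_i(\bar Y_i-\hat\tau)}{\hat\sigma\{\|w\|^2+(\sum_iw_i)^2/n_1\}^{1/2}}$$

exceeds the upper $\alpha$ quantile of Student's law with $mn_1-1$ degrees of freedom. Accept if there are too few doses to define $T$.

**Proposition 2.** *For normal errors, these tests are valid for all $\tau$ and $\sigma$, and Theorem 1 holds for them, with the envelope for known $\tau$ and $\sigma$.*

The proof is in Section A.6.

## A Appendix

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to positive constants that do not depend on $n$, $x$ or $\eta$.

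### A.1 Proof of Proposition 1

Under the conditioning, $w$ is a fixed nonzero vector supported on $\{i\le I\}$, and $\zeta_1,\dots,\zeta_I$ remain i.i.d. This proves the normal case.

In general we use a coupling argument of Mallows (1972). The law of $\zeta_1$ tends to $N(0,1)$ and has the same variance. Hence there are i.i.d. pairs $(\zeta_i,\zeta_i')$ with $\zeta_i'$ standard normal and $e_m:=E(\zeta_i-\zeta_i')^2\to0$. The variable $\langle w,\zeta-\zeta'\rangle/\|w\|$ has mean $0$ and variance $e_m$. By Chebyshev's inequality, the error in the rejection probability is at most $2e_m^{1/3}$. □

### A.2 Proof of Theorem 1

The theorem follows from a bound on $\nu(x)$ that holds for any error law with finite variance.

**Lemma 1.** *Under Assumptions 1–3 with $k\ge1/2$, for every $\delta>0$,*

$$\limsup_n\ \sup_{x>d_0}P\Big(\nu(x)<\min\Big\{\frac{\Lambda(x)}{1+\eta}-\delta,\ \frac1\delta\Big\}\Big)\le\eta^2 .$$

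Indeed, for every $\Lambda\ge0$,

$$\Phi(\Lambda-z)-\Phi\Big(\frac\Lambda{1+\eta}-z\Big)\le\eta\sup_{t>0}t\,\Phi'(t-z)\le(1+z)\eta .$$

Proposition 1 and Lemma 1 therefore give $\limsup_nD_n\le\eta^2+(1+z)\eta+\delta+\Phi(z-1/\delta)$. Letting $\delta\downarrow0$ proves Theorem 1.

We prove Lemma 1 after four further lemmas. For $x$ just above $d_0$, let $a(x)=(x-d_0)/k$ if $k<\infty$, and $a(x)=\mu(x)/\mu'(x)$ if $k=\infty$. Extend $\mu$ by $0$ to the left, and put $R_x(s)=\mu(x+sa(x))/\mu(x)$.

**Lemma 2.** *As $x\downarrow d_0$, we have $a(x)\to0$ and*

*(a) $R_x\to G_{1/k}$ locally uniformly on $\mathbb R$.*

*Moreover, for $x$ close to $d_0$,*

*(b) $R_x(s)\lesssim(1+|s|)^{-2}$ for $s\le0$;*

*(c) $\mu(y)\ge\mu(x)/2$ for $x\le y\le1$;*

*(d) if $k=\infty$, then $a(x)\gtrsim\mu(x)^\delta$ for each fixed $\delta>0$.*

*Proof.* Let $k<\infty$. The convergence in Assumption 3 is uniform for $t$ in bounded subsets of $(0,\infty)$. Also, $\mu(d_0+u')\ge\mu(d_0+u)/2$ for all small $u\le u'$. These are the uniform convergence theorem and Potter's bound (Bingham et al., 1987, Theorems 1.5.2 and 1.5.6). The first fact gives (a), and also (b), since $R_x(s)=0$ for $s\le-k$. The second, with Assumption 2 and $\mu(d_0+)=0$, gives (c).

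Let $k=\infty$. Since $a'\to0$, the limit $a(d_0+)$ exists. It is $0$, for otherwise $\log\mu$, whose derivative is $1/a$, would be bounded near $d_0$. Thus $a(x)=o(x-d_0)$, and $a(x+ra(x))/a(x)\to1$ locally uniformly in $r$. Now (a) follows from

$$\log R_x(s)=\int_0^s\frac{a(x)}{a(x+ra(x))}\,dr .$$

Once $|a'|\le1/2$, the same identity gives $R_x(s)\le(1+|s|/2)^{-2}$ for $s\le0$. Part (c) follows from local monotonicity and Assumption 2. For (d), integrate $(\log a)'=a'(\log\mu)'$ from $x$ to a fixed point below which $|a'|\le\delta$. □

Now take a sequence $x=x_n>d_0$ with $x_n\to d_0$, and write

$$a_n=a(x_n),\qquad \rho_n=nf(d_0)a_n,\qquad b_n=\theta(x_n).$$

Thus $\rho_n$ is asymptotically the mean number of doses in a local window, and $b_n$ is the signal per dose. Passing to a subsequence, assume that $\rho_n\to\rho$ and $\rho_nb_n^2\to c$ in $[0,\infty]$. Let $J_n$ be the least integer $j\ge0$ with $2^jb_n\ge1$, and let $r_n=4^{J_n}$. Then

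$$\frac1{\rho_nb_n^2}\le\frac{r_n}{\rho_n}\le\max\Big\{\frac1{\rho_n},\frac4{\rho_nb_n^2}\Big\}. \tag{7}$$

**Lemma 3.** *If $\rho>0$ and $c>0$, then $\hat\jmath-J_n=O_P(1)$.*

*Proof.* Given the doses, the variables $Z[A_j]$ are independent with variance $1$. By Lemma 2(c), $\theta[A_j]\ge2^{j-J_n-1}$. For $K\ge2$, Chebyshev's inequality gives

$$P(\hat\jmath>J_n+K)\le\sum_{l\ge K}(2^{l-1}-1)^{-2},$$

which tends to $0$ as $K\to\infty$.

For the lower tail we may assume $J_n>0$, so that $2^{J_n}b_n<2$. By (7), $r_n=O(\rho_n)=o(n)$. Hence the first $3r_n$ doses above $x_n$ exist with probability tending to one, and lie within $O_P(a_n)$ of $x_n$. By Lemma 2(a), $\theta\le Mb_n$ at these doses, outside an event whose limiting probability is small when the constant $M$ is large.

In that case $\theta[A_j]\le1/2$ for $j\le J_n-K_0$, where $K_0=\lceil\log_2(4M)\rceil$. Cantelli's inequality gives $P(Z[A_j]>1)\le4/5$ for each such $j$. By independence, $\hat\jmath\le J_n-K_0-K$ has conditional probability at most $(4/5)^K$. □

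The next lemma is deterministic, and it is where $k\ge1/2$ is needed. Let $Q_n$ and $Q$ be nonnegative nondecreasing functions on $(0,\infty)$. Suppose that $Q_n\to Q$ locally uniformly, and that $Q(y)/y$ has a finite positive limit as $y\to\infty$. For $j\in\mathbb Z$, put

$$t_{n,j}(g)=2^{-j}\int_{2\cdot4^j}^{3\cdot4^j}g(Q_n(y))\,dy,$$

and define $t_j(g)$ in the same way from $Q$.

**Lemma 4.** *Let $g_0=\gamma_0G_\kappa$ with $\gamma_0>0$ and $\kappa\in[0,2]$. Suppose that $g_n\in\mathcal G$ and that, for some $j_0\in\mathbb Z$ and $C<\infty$,*

$$\limsup_n\Big|\sum_{j=j_0}^{j_0+l-1}\{t_{n,j}(g_n)-t_j(g_0)\}\Big|\le Cl^{2/3}\qquad\text{for all }l\ge1. \tag{8}$$

*Then $\sup_{s\le0}(1+|s|)\,|g_n(s)-g_0(s)|\to0$.*

*Proof.* We first show that the parameters of $g_n$ can be taken in a compact set. By (8), for $j\ge j_0$,

$$\limsup_n|t_{n,j}(g_n)-t_j(g_0)|\le2C(j-j_0+1)^{2/3}.$$

Since $t_j(g_0)\ge2^j\gamma_0$, there is a $j$ with $t_{n,j}(g_n)\ge2^j\gamma_0/2$ for large $n$. As $g_n$ is nondecreasing, $g_n(s_1)\ge\gamma_0/2$ at $s_1=Q(3\cdot4^j)+1$. Taking instead a $j$ with $Q(2\cdot4^j)>s_1+2$ shows that $g_n(s_1+1)$ is bounded.

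A member of $\mathcal G$ can be parametrized with $y_0$ equal to any point where it is positive. So we may write $g_n(s)=\gamma_nG_{\kappa_n}(\omega_n(s-s_1))$ with $\gamma_n=g_n(s_1)$. Because $\kappa_n\le2$, we have $g_n(s_1+1)\ge\gamma_n(1+2\omega_n)^{1/2}$. Hence $\gamma_n$ is bounded away from $0$ and $\infty$, and $\omega_n$ is bounded.

Every subsequence therefore has a further subsequence along which the parameters converge. Along it, $g_n\to g\in\mathcal G$ locally uniformly, and

$$\Big|\sum_{j=j_0}^{j_0+l-1}t_j(g-g_0)\Big|\le Cl^{2/3}\qquad\text{for all }l. \tag{9}$$

Suppose $g\ne g_0$. The ratio $g(s)/g_0(s)$ has a limit in $[0,\infty]$ as $s\to\infty$. If this limit is not $1$, then $g-g_0$ eventually has one sign and is bounded away from $0$. If it is $1$, the two functions must be $\xi(s-d)_+^k$ and $\xi(s-d')_+^k$ with $d\ne d'$. Their difference is then asymptotic to a nonzero multiple of $s^{k-1}$, where $k-1\ge-1/2$.

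In both cases $g-g_0$ eventually has one sign and $|g(s)-g_0(s)|\gtrsim s^{-1/2}$. Since $Q(y)\asymp y$ for large $y$, the numbers $t_j(g-g_0)$ eventually have one sign and are bounded away from $0$. The sum in (9) then grows at least linearly in $l$, a contradiction.

So $g=g_0$. As $g_0$ is not constant, $\lim\omega_n>0$. The bound $g_n(s)\le\gamma_ne^{\omega_n(s-s_1)}$ upgrades locally uniform convergence to the stated weighted convergence. □

**Lemma 5.** *Let $\rho>0$ and $0<c<\infty$. For every $\delta>0$ there are events $E_n$ with $\limsup_nP(E_n^c)\le\eta^2+\delta$ such that $\|\hat g^--\theta^-\|1_{E_n}\to0$ in probability.*

*Proof.* Let $E_n$ be the event that $|\hat\jmath-J_n|\le K$ and

$$\Big|\sum_{j=\hat\jmath}^{\hat\jmath+l-1}\zeta[B_j]\Big|\le\frac{2l^{2/3}}\eta\qquad\text{for all available }l. \tag{10}$$

The blocks $B_j$ are disjoint from each other and from the blocks that determine $\hat\jmath$. Given the doses and $\hat\jmath$, the summands in (10) are thus independent, with mean $0$ and variance $1$. For partial sums $T_l$ of such variables and increasing $c_l>0$, the inequality of Hájek and Rényi (1955) states that $P(\max_l|T_l|/c_l>1)\le\sum_lc_l^{-2}$. So (10) fails with probability at most $(\eta^2/4)\sum_ll^{-4/3}\le\eta^2$. By Lemma 3, we can choose $K$ so that $\limsup_nP(E_n^c)\le\eta^2+\delta$.

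It suffices to prove the convergence along a further subsequence of any subsequence. By (7), we may assume that $r_n/\rho_n\to q\in(0,\infty)$. Then $2^{J_n}b_n\to\gamma_0:=(qc)^{1/2}$. Put

$$Q_n(y)=\frac{X_{I+\lceil r_ny\rceil}-x_n}{a_n},$$

with value $+\infty$ if the index exceeds $n$. If $\rho=\infty$, then $Q_n(y)\to qy$ locally uniformly in probability, by the law of large numbers for the dose counts. If $\rho<\infty$, then $r_n$ is eventually a constant $r$, and the rescaled doses above $x_n$ converge in law to a Poisson process of rate $\rho$. The limit $Q(y)$ is then its $\lceil ry\rceil$-th arrival time. In both cases $Q(y)/y\to q$ almost surely. By Skorokhod's representation, we may assume that $Q_n\to Q$ locally uniformly almost surely.

For a function $g$, write $g^\circ(s)=2^{J_n}g(x_n+a_ns)$. This rescaling maps $\mathcal G$ onto itself, and

$$g[B_{J_n+j}]=t_{n,j}(g^\circ).$$

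By Lemma 2(a), $\theta^\circ\to g_0:=\gamma_0G_{1/k}$ locally uniformly. Since $k\ge1/2$, $g_0$ belongs to $\mathcal G$.

Fix an outcome with $Q_n\to Q$. Consider any subsequence along which $E_n$ holds and $\hat\jmath-J_n$ equals a constant $j_0$. For each fixed $L$, the function $g$ with $g^\circ=g_0$ satisfies the first $L$ inequalities in (4) strictly for large $n$, by (10). So does a nearby function with rational parameters. Hence the depth of $\hat g$ tends to infinity. Combining (4) for $\hat g$ with (10) gives (8) for $g_n=\hat g^\circ$, with $C=5/\eta$. Lemma 4 and Lemma 2(a,b) now show that

$$M_n:=1_{E_n}\sup_{s\le0}(1+|s|)\,|\hat g^\circ(s)-\theta^\circ(s)|\to0 .$$

Finally,

$$\|\hat g^--\theta^-\|^21_{E_n}\le M_n^2\cdot\frac1{r_n}\sum_{i\le I}\Big(1+\frac{x_n-X_i}{a_n}\Big)^{-2},$$

and the second factor has expectation at most $na_n\|f\|_\infty/r_n=O(1)$. □

*Proof of Lemma 1.* It suffices to treat an arbitrary sequence $x_n>d_0$, and we may pass to subsequences. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, we have $\|w\|\le1+\eta$. The vector $\theta$ and all the terms in $w$ are nonnegative, so

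$$\nu\ge\frac{\langle v,\theta\rangle}{1+\eta}\qquad\text{and}\qquad\nu\ge\frac\eta6\max_j\frac{\theta[W_j]}{(1+|j-\hat\jmath|)^2}. \tag{11}$$

*Case 1: $x_n\to x_\infty>d_0$.* Choose $j$ with $4^j\asymp n$ such that, with probability tending to one, the doses in $W_j$ exceed $(d_0+x_\infty)/2$. Then $\theta[W_j]\gtrsim\sqrt n$, while $|j-\hat\jmath|\lesssim\log n$ always. By (11), $\nu\to\infty$ in probability.

In the remaining cases $x_n\to d_0$. If $k=\infty$ and $c>0$, then $N\mu(x_n)^2\to\infty$. Lemma 2(d) and the polynomial growth of $N$ then force $\rho=\infty$. Hence $c>0$ and $\rho<\infty$ can occur together only when $k<\infty$.

*Case 2: $c=0$ or $\rho=0$.* If $c=0$, Lemma 2(b) gives $E\Lambda(x_n)^2\lesssim\rho_nb_n^2\to0$. Otherwise $k<\infty$, and $(d_0,x_n]$ contains a dose with probability $O(\rho_n)\to0$. Either way $\Lambda(x_n)\to0$ in probability, and $\nu\ge0$ suffices.

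*Case 3: $c=\infty$ and $\rho=\infty$.* By (7), $r_n=o(\rho_n)$. For fixed $l\ge0$, the doses in $W_{J_n+l}$ therefore lie within $o_P(a_n)$ of $x_n$. By Lemma 2(a), $\theta[W_{J_n+l}]\ge2^{l-1}$ with probability tending to one. As $l$ is arbitrary, (11) and Lemma 3 give $\nu\to\infty$ in probability.

*Case 4: $c=\infty$ and $0<\rho<\infty$.* Here $k<\infty$, $b_n\to\infty$ and $\hat\jmath=O_P(1)$. For $t\in(0,1)$, the interval $(d_0,d_0+t(x_n-d_0)]$ contains a dose with probability $O(t)$. If it contains none, then either $\Lambda(x_n)=0$ or, for large $n$, $\theta[W_0]\ge t^kb_n/2\to\infty$. Apply (11) and let $t\downarrow0$.

*Case 5: $0<c<\infty$ and $\rho>0$.* By the Cauchy–Schwarz and triangle inequalities,

$$\langle v,\theta\rangle\ge\|\hat g^-\|-\|\hat g^--\theta^-\|\ge\Lambda(x_n)-2\|\hat g^--\theta^-\| .$$

Lemma 5 and (11) complete the proof. □

### A.3 Proof of Corollary 1

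For an integer $M\ge2$, let $\mathcal K_M$ be the class of functions $\mu$ with $d_0\in[1/M,1-1/M]$ such that, for some $k\in[1/2,M]$ and $\xi\in[1/M,M]$,

$$\mu(d_0+u)\ge\frac{u^k}M\quad(0<u\le1-d_0),\qquad\Big|\frac{\mu(d_0+u)}{\xi u^k}-1\Big|\le Mu^{1/M}\quad(0<u\le1/M).$$

These classes increase with $M$, and their union contains every $\mu$ in the corollary.

The proof of Lemma 1 uses $\mu$ only through Lemma 2 at the points $x_n$ and, in Case 1, through a lower bound away from the threshold. Take any sequence $\mu_n\in\mathcal K_M$. Along a subsequence, its thresholds $d_n$ and orders $k_n$ converge. If $x_n-d_n\to0$, the two displayed conditions give Lemma 2(a–c) with $a_n=(x_n-d_n)/k_n$ and $k=\lim k_n$. If $x_n-d_n$ has a positive limit, the first condition gives the lower bound. So the same proof yields

$$\limsup_n\sup_{\mu\in\mathcal K_M}D_n(\varphi^{1/M},\mu)\le(2+z)/M .$$

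Choose $n_2<n_3<\cdots$ such that this supremum is at most $(3+z)/M$ for $n\ge n_M$. Set $\eta_n=1/M$ for $n_M\le n<n_{M+1}$. □

### A.4 Proof of Theorem 2

We first show that a nearly optimal test is close to the oracle test. Condition on the doses, and write $E_\theta$ for expectation under the mean vector $\theta$. Suppose $\Lambda=\Lambda(x)>0$. Let $S=\langle\theta^-,Z\rangle/\Lambda$, and let $\Delta=E_\theta(\varphi_x^*-\varphi_x)$ be the conditional shortfall.

Under the null mean $\theta-\theta^-$, validity makes the expectation of $\varphi^*_x-\varphi_x$ nonnegative. The likelihood ratio of this null law to the alternative is proportional to $e^{-\Lambda S}$. Hence

$$\Delta\ge E_\theta\big[(\varphi_x^*-\varphi_x)(1-e^{-\Lambda(S-z)})\big].$$

The integrand is nonnegative, and $P_\theta(|S-z|\le t)\le t$. Therefore

$$E_\theta|\varphi_x-\varphi_x^*|\le t+\frac\Delta{1-e^{-\Lambda t}}\qquad\text{for all }t>0. \tag{12}$$

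Let $h=N^{-1/(2k+1)}$, so that $nh\gtrsim1$. For $d\in(h,1-2h)$, let $\Omega_n$ be the event that each of

$$(d-h/2,d],\qquad(d+h/2,d+h],\qquad(d+h,d+2h]$$

contains at least $nh\min f/4$ doses, while $(d-h,d+2h]$ contains at most $C_1nh$ doses. For large $C_1$ and $n$, we have $P(\Omega_n)\ge p_0>0$ uniformly in $d$. To see this, use the Poisson limit along subsequences where $nh$ is bounded, the law of large numbers where $nh\to\infty$, and Markov's inequality for the upper count.

Take $x=d+h$. Let $\theta$ and $\tilde\theta$ correspond to $\mu_d$ and $\mu_{d-h}$, and use tildes for quantities computed under $\tilde\theta$. On $\Omega_n$, both $\Lambda$ and $\tilde\Lambda$ lie between two positive constants. The coordinates in the first interval contribute at least a constant $c_1>0$ to $\tilde\Lambda^2$, and $\theta$ vanishes there. Thus

$$\langle\theta^-,\tilde\theta\rangle/\Lambda\le(\tilde\Lambda^2-c_1)^{1/2}.$$

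So the oracle test $\varphi_x^*$ for $\theta$ falls short of the envelope under $\tilde\theta$ by at least a constant $c_2>0$. The Cauchy–Schwarz inequality now gives, on $\Omega_n$,

$$\tilde\Delta\ge c_2-E_{\tilde\theta}|\varphi_x-\varphi_x^*|\ge c_2-e^{\|\theta-\tilde\theta\|^2/2}\big(E_\theta|\varphi_x-\varphi_x^*|\big)^{1/2}. \tag{13}$$

*(i)* For $k<1/2$,

$$E\|\theta-\tilde\theta\|^2\le\frac{\|f\|_\infty}{\sigma^2}\int_{\mathbb R}\{(s+1)_+^k-s_+^k\}^2ds<\infty .$$

So $\|\theta-\tilde\theta\|$ is bounded by a constant on a subset of $\Omega_n$ of probability at least $p_0/2$. On that subset, (12) and (13) bound $\Delta+\tilde\Delta$ away from $0$. Both shortfalls are always nonnegative, so $E\Delta+E\tilde\Delta\ge2\delta_0$ for some $\delta_0>0$.

Let $s_n(d)\le D_n(\varphi,\mu_d)$ be the larger of the expected shortfalls under $\mu_d$ at the points $d+h$ and $d+2h$. We have shown that $s_n(d)+s_n(d-h)\ge2\delta_0$. Integrate over a compact interval $H\subset(0,1)$. Since $0\le s_n\le1$ and $h\to0$, the reverse Fatou lemma gives $\int_H\limsup_ns_n\ge\delta_0|H|$. Lebesgue's differentiation theorem finishes the proof.

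*(ii)* Both $\varphi_x$ and $\varphi_x^*$ now depend only on the responses at doses up to $x$. So (13) holds with $\|\theta^--\tilde\theta^-\|$ in the exponent, and this is bounded on $\Omega_n$. Continue as in (i).

*(iii)* Let $x'=d+2h$. On $\Omega_n$, the oracle statistics at $x$ and $x'$ are jointly normal with unit variances and bounded means. Their correlation $\Lambda(x)/\Lambda(x')$ is bounded away from $1$. Hence the event $\{\varphi_x^*=1,\ \varphi_{x'}^*=0\}$ has conditional probability bounded away from $0$.

Since $\varphi_x\le\varphi_{x'}$, on that event $|\varphi_x-\varphi_x^*|+|\varphi_{x'}-\varphi_{x'}^*|\ge1$. By (12), the sum of the two conditional shortfalls is bounded away from $0$ on $\Omega_n$. Take expectations, and decrease $\delta_0$ if necessary.

*(iv)* Consider the complete metric space of pairs $(d,\psi)$, where $d\in[1/4,3/4]$ and $\psi:[0,1]\to[1,2]$ is continuous, with the uniform distance on $\psi$. Associate with a pair the function $\mu(y)=1\{y>d\}\int_d^y\psi$. This lies between $\mu_d$ and $2\mu_d$. So (13) holds, with one constant $c_2$, for any two such functions with thresholds $d$ and $d-h$.

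Suppose $D_n\to0$ at every pair. Each $D_n$ is lower semicontinuous, so the sets

$$\{D_n\le p_0c_2/2\ \text{ for all }n\ge M\},\qquad M\ge1,$$

are closed and cover the space. By Baire's theorem, one of them contains a ball of radius $r>0$ about some pair $(d,\psi)$. Moving the center and shrinking $r$, we may assume that $d$ is interior and $1+r\le\psi\le2-r$.

Let $\chi\le2$ be a continuous probability density on $\mathbb R$ supported in $[0,1]$, and fix $A>4/r$. Put

$$\tilde\psi(y)=\psi(y)-\frac1{Ah}\,\chi\Big(\frac{y-d-h}{Ah}\Big)\int_{d-h}^d\psi .$$

For large $n$, the pair $(d-h,\tilde\psi)$ lies in the ball. Its regression function $\tilde\mu$ satisfies $|\tilde\mu-\mu|\le2h$, and $\tilde\mu=\mu$ outside $[d-h,d+(A+1)h]$. As $Nh^3=1$, it follows that $\|\theta-\tilde\theta\|=O_P(1)$.

At the center of the ball, $E\Delta\to0$. By (12) and (13), $\liminf_nE\tilde\Delta\ge p_0c_2$. This contradicts the bound $p_0c_2/2$ on the ball. □

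### A.5 Proof of Theorem 3

Let $\ell_n=\{(2k+1)\sigma^2/(\xi^2f(d_0)N)\}^{1/(2k+1)}$ if $\beta<2k$, and $\ell_n=1/n$ otherwise. For fixed $t>0$, $\Lambda(d_0+t\ell_n)$ converges in law to a limit $\Lambda_t$ in $[0,\infty]$:

- If $\beta<2k$, then $\Lambda^2$ has mean tending to $t^{2k+1}$ and variance $O(1/(n\ell_n))\to0$. So $\Lambda_t=t^{k+1/2}$.
- If $\beta=2k$, the Poisson limit of the doses gives $\Lambda_t^2=(m_0\xi^2/\sigma^2)\sum_{S_j\le t}S_j^{2k}$.
- If $\beta>2k$, the same limit gives $\Lambda_t=0$ for $t<S_1$ and $\Lambda_t=\infty$ otherwise.

In each case $\mathcal L_n^*=\ell_n\int_0^\infty E\Phi(z-\Lambda_t)\,dt$. The lower bound follows from the envelope and Fatou's lemma.

For the upper bound we need a tail estimate. We claim that there are $t_0,C,c'>0$, independent of $\eta$, such that

$$P(d_0+t\ell_n\in\mathcal C)\le Ct^{-2}+\Phi(z-c'\eta t^{3/4}),\qquad t_0\le t\le(1-d_0)/\ell_n. \tag{14}$$

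Put $u=t\ell_n$, $x=d_0+u$ and $\Gamma=(Nu^{2k+1})^{1/2}$. In all three regimes, $nu\gtrsim t$ and $\Gamma\gtrsim t$. Fix $u_0>0$ such that $d_0+2u_0\le1$ and $\mu(d_0+y)\le2\xi y^k$ for $0<y\le2u_0$. Let $j_1$ be the largest integer with $12\cdot4^{j_1}\le nu\min f$, which is nonnegative if $t_0$ is large.

By binomial tail bounds, the following holds outside an event whose probability is exponentially small in $t$. The doses in $W_{j_1}$ exceed $d_0+u/2$, and if $u\le u_0$, there are at least $3\cdot4^{j_1}$ doses in $(x,x+u]$.

Since $\mu(y)\gtrsim(y-d_0)^k$ on $(d_0,1]$, we then have $\theta[W_{j_1}]\gtrsim\Gamma$ and $\theta[A_j]\gtrsim2^{j-j_1}\Gamma$. Chebyshev's inequality, as in Lemma 3, gives $P(\hat\jmath>j_1)\lesssim\Gamma^{-2}$.

If $u\le u_0$, then also $\theta[A_j]\lesssim2^{j-j_1}\Gamma$ for $j\le j_1$. The Cantelli argument in Lemma 3 gives $P(\hat\jmath<j_1-C'\log\Gamma)\le\Gamma^{-2}$ for a large constant $C'$. If $u>u_0$, this last event is empty for large $C'$, because $j_1\lesssim\log n\lesssim\log\Gamma$.

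By (11), outside an event of probability $O(t^{-2})$,

$$\nu(x)\gtrsim\eta\,\Gamma/\log^2\Gamma\gtrsim\eta t^{3/4}.$$

This proves (14).

Now split the integral defining $\mathcal L_n(\varphi^\eta)$ at $t=T:=\eta^{-3/2}$. Use Lemma 1 and the reverse Fatou lemma below $T$, and (14) above $T$. For small $\eta$,

$$\limsup_n\frac{\mathcal L_n(\varphi^\eta)}{\ell_n}\le\int_0^\infty E\Phi\Big(z-\frac{\Lambda_t}{1+\eta}\Big)dt+\eta^2T+\frac CT+\eta^{-4/3}\int_{\eta^{-1/6}}^\infty\Phi(z-c's^{3/4})\,ds .$$

The last three terms vanish as $\eta\downarrow0$. The first is finite at $\eta=1$: in the Poisson cases, $\Lambda_t\gtrsim t^k$ unless $(t/2,t]$ contains no arrival. By dominated convergence, it tends to $\mathcal L_n^*/\ell_n$. □

### A.6 Proof of Proposition 2

The procedure is invariant under shifts of the responses, so take $\tau=0$. Condition on the doses, the first control group and the responses above $x$. Then $T$ has a noncentral Student law with $mn_1-1$ degrees of freedom and noncentrality

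$$\nu'=\frac{\langle w,\theta\rangle}{\{\|w\|^2+(\sum_iw_i)^2/n_1\}^{1/2}} .$$

This is $0$ under $H_x$, which proves validity. Since $n_1/n$ tends in probability to a positive constant, it remains to prove Lemma 1 for $\nu'$.

Steps 1 and 2 now use $\varrho(Z_i-\bar\zeta)$ in place of $Z_i$, where $\varrho=\sigma/\tilde\sigma\to1$ in probability and $\bar\zeta=\sqrt m\,\tilde\tau/\sigma=O_P(n^{-1/2})$. When $c>0$, we have $nb_n^2\to\infty$, so $\bar\zeta=o_P(b_n)$. The modified mean $\varrho(\theta-\bar\zeta)$ therefore has the same local limit as $\theta$. With probability tending to one, it is at least $b_n/3$ above $x_n$.

Conditioning on the first control group, the proof of Lemma 3 changes only in its constants. The proof of Lemma 5 still applies, because the noise bound $2\varrho\,l^{2/3}/\eta$ stays strictly below the tolerance in (4).

We always have $(\sum_iw_i)^2\le n\|w\|^2$. So $\nu'\gtrsim\nu$ with probability tending to one, which settles Cases 1–4. In Case 5, it suffices to show that $\sum_iw_i=o_P(\sqrt n)$ on $E_n\cap\{\Lambda>\delta\}$. On that event,

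$$\sum_iv_i\le\frac{\sqrt n\,\|\hat g^--\theta^-\|+\sum_{i\le I}\theta(X_i)}{\|\hat g^-\|}=o_P(\sqrt n),$$

since Lemma 2(b) gives $E\sum_{i\le I}\theta(X_i)\lesssim\rho_nb_n\lesssim\sqrt{\rho_n}=o(\sqrt n)$. The coordinates of $w-v$ sum to at most $\sum_{4^j\le n}2^j(1+|j-\hat\jmath|)^{-2}$. This is also $o_P(\sqrt n)$, because $4^{\hat\jmath}=O_P(r_n)=o_P(n)$. □
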